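\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}

\begin{document}

\title{Elementary asymptotics of a goodness-of-fit test\\ for count distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the asymptotic normality and consistency of the goodness-of-fit test of Di Noia, Barabesi, Marcheselli, Pisani and Pratelli. The normal limit is obtained from the scalar Central Limit Theorem and Chebyshev's inequality, each applied once. Consistency is obtained from the Law of Large Numbers, with no expansion of the statistic. The original smoothness assumption is reduced to differentiability at one point under the null hypothesis and to continuity at one point under the alternative, which may have infinite variance. The same argument also covers contiguous alternatives.
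\end{abstract}

\section{Introduction}

A model for count data often reveals its inadequacy through the number of zeroes it predicts. For the Poisson distribution, comparing this number with the observed one is a classical diagnostic (e.g., \citealt{rao,elshaarawi,broek}). Another line of work uses the probability generating function (p.g.f.). In particular, \citet{meintanis} built a Poissonity test which is consistent against a class of alternatives defined by a sign condition on the p.g.f.

\citet{dinoia23} connected the two approaches for general one-parameter families with finite second moment. Their main result, Proposition 3.1, states that the rescaled difference between the fitted and the observed frequency of zero is asymptotically normal under the model and diverges under a wide class of alternatives. Both claims are derived from a stochastic expansion supplied by the Delta Method. \citet{dinoia24} followed the same route for a related family of Poissonity tests. The normal limit can also be deduced from the bivariate Central Limit Theorem and the multivariate Delta Method (\citealt{vaart}, Theorem 3.1).

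In this paper the result is proven with fewer tools and under weaker assumptions. For consistency, the expansion, its remainder and the tightness of its linear term are all dispensed with, in favour of the standard argument by the Law of Large Numbers. For the normal limit, one explicit inequality takes the place of the Delta Method, the calculus of $o_P$ and $O_P$ symbols and Slutsky's lemma. In this second part the gain is one of economy only, and no new principle is claimed. Replacing a function by its tangent is the idea behind the Delta Method itself (\citealt{doob}), and Chebyshev's inequality was used to localize the sample moments by \citet[Section 28.4]{cramer} and, in the form closest to the present one, by \citet[Section 3.6]{dudley}.

Notation is fixed in Section \ref{sec:prelim}, and the whole proof is in Section \ref{sec:stat}. Sections \ref{sec:families} and \ref{sec:contig} are complements, on particular families and on contiguous alternatives respectively. Section \ref{sec:disc} sums up the comparison with the earlier proof.

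\section{Preliminaries}
\label{sec:prelim}

Consider a family of distributions on $\mathbb N_0$ with finite second moment, parametrized by the mean. The member with mean $m$ has p.g.f.\ $g_m$, variance $v(m)$ and mass $\psi_0(m)=g_m(0)>0$ at zero. Let $X$ be a count random variable (r.v.) with p.g.f.\ $f$ and finite mean $\mu$. The null hypothesis $H_0$ is that the law of $X$ belongs to the family, i.e.\ $f=g_\mu$. Following \citet{dinoia23}, write $X\sim\Delta$ if $H_0$ fails and $(f/g_\mu)'$ is either non-negative on $[0,1]$ or non-positive on $[0,1]$.

Three classical facts are used in the main proof. Let $W,W_1,W_2,\ldots$ be i.i.d.\ real r.v.s.
\begin{itemize}
\item \emph{Chebyshev's inequality:} $P(|W|>K)\le \E[W^2]/K^2$ for $K>0$.
\item \emph{Law of Large Numbers:} if $\E|W|<\infty$, then $(W_1+\ldots+W_n)/n\to\E[W]$ almost surely.
\item \emph{Central Limit Theorem:} if $\E[W]=0$ and $\E[W^2]<\infty$, then $(W_1+\ldots+W_n)/\sqrt n$ converges in distribution to $\mathcal N(0,\Var[W])$, where $\mathcal N(0,0)$ is the unit mass at zero.
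\end{itemize}

\section{The test statistic}
\label{sec:stat}

Given independent copies $X_1,X_2,\ldots$ of $X$, let
$$
\widehat\mu_n=\frac1n\sum_{l=1}^nX_l,\qquad
\widehat P_n(0)=\frac1n\sum_{l=1}^nI_{\{X_l=0\}},\qquad
\widehat T_0=\sqrt n\big(\psi_0(\widehat\mu_n)-\widehat P_n(0)\big).
$$
As the definition of $\widehat T_0$ requires, $\psi_0$ is understood to be defined on an interval containing $\mu$ and the possible values of the sample mean. The following statement contains Proposition 3.1 of \citet{dinoia23}, where $\psi_0$ is assumed to be $C^1$ with bounded derivative and the divergence is in probability.

\begin{proposition}
\label{prop:main}
Let $r_0=\psi_0(\mu)-P(X=0)$.
\begin{enumerate}
\item[(i)] If $H_0$ holds and $\psi_0$ is differentiable at $\mu$, then $\widehat T_0$ converges in distribution to $\mathcal N(0,\sigma^2)$, where
\begin{equation}
\label{eq:sigma}
\begin{aligned}
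\sigma^2&=\Var[\psi_0'(\mu)X-I_{\{X=0\}}]\\
&=\psi_0'(\mu)^2\,\Var[X]+2\psi_0'(\mu)\mu\psi_0(\mu)+\psi_0(\mu)(1-\psi_0(\mu)).
\end{aligned}
\end{equation}
\item[(ii)] If $r_0\ne0$ and $\psi_0$ is continuous at $\mu$, then $|\widehat T_0|\to\infty$ almost surely.
\item[(iii)] If $X\sim\Delta$, then $r_0\neq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $p=\psi_0(\mu)=P(X=0)$ and $a=\psi_0'(\mu)$, and let $L(x)=p+a(x-\mu)$ be the tangent to $\psi_0$ at $\mu$. Since $L$ commutes with averaging,
$$
S_n:=\sqrt n\big(L(\widehat\mu_n)-\widehat P_n(0)\big)
=\frac1{\sqrt n}\sum_{l=1}^n\big(L(X_l)-I_{\{X_l=0\}}\big).
$$
The summands are centred. As $XI_{\{X=0\}}=0$, their variance is
$$
\Var[aX-I_{\{X=0\}}]=a^2\E[X^2]+p-(a\mu-p)^2,
$$
which is \eqref{eq:sigma}. By the Central Limit Theorem, $S_n$ converges in distribution to $\mathcal N(0,\sigma^2)$.

Fix $\varepsilon>0$. By the definition of derivative, $|\psi_0(x)-L(x)|\le\varepsilon^2|x-\mu|$ near $\mu$. Hence, for all large $n$, the inequality $\sqrt n|\widehat\mu_n-\mu|\le1/\varepsilon$ implies $|\widehat T_0-S_n|=\sqrt n|\psi_0(\widehat\mu_n)-L(\widehat\mu_n)|\le\varepsilon$, and Chebyshev's inequality gives
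\begin{equation}
\label{eq:key}
P(|\widehat T_0-S_n|>\varepsilon)\le\varepsilon^2\,n\E[(\widehat\mu_n-\mu)^2]=\varepsilon^2\,\Var[X].
\end{equation}
Therefore, for every real $t$,
\begin{equation}
\label{eq:cdf}
P(S_n\le t-\varepsilon)-\varepsilon^2\Var[X]\le P(\widehat T_0\le t)\le P(S_n\le t+\varepsilon)+\varepsilon^2\Var[X].
\end{equation}
Letting $n\to\infty$ and then $\varepsilon\to0$ proves the claim (if $\sigma=0$, take $t\ne0$ and $\varepsilon<|t|$).

(ii) By the Law of Large Numbers, $\widehat T_0/\sqrt n=\psi_0(\widehat\mu_n)-\widehat P_n(0)\to r_0\neq0$ almost surely.

(iii) The ratio $f/g_\mu$ is monotone on $[0,1]$ and equals $1$ at $1$. If $r_0=0$, it also equals $1$ at $0$, so it is constant and $f=g_\mu$. This is excluded when $X\sim\Delta$.
\end{proof}

\begin{remark}
The original proof of (ii) uses the boundedness in probability of the linear term of the expansion, which the Central Limit Theorem provides when $\Var[X]<\infty$. However, $\Delta$ may contain laws with infinite variance. For the Poisson family, take $f=e^{\lambda(G-1)}$, where $\lambda>0$ and $G$ is a p.g.f.\ with finite mean and infinite variance. Then $\Var[X]=\infty$ and
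$$
\big(\log(f/g_\mu)\big)'(s)=\lambda\big(G'(s)-G'(1)\big)\le0,
$$
so that $X\sim\Delta$. The proof above includes such alternatives.
\end{remark}

To carry out the test, let $\sigma^2(m)$ be the value of \eqref{eq:sigma} for the member of the family with mean $m$. Put $Z_n=\widehat T_0/\sigma(\widehat\mu_n)$, with $Z_n=0$ if the denominator vanishes. If $\sigma(\cdot)$ is continuous and positive at $\mu$, then $\sigma(\widehat\mu_n)\to\sigma(\mu)>0$ almost surely. Thus $Z_n$ is asymptotically standard normal in case (i), by Slutsky's lemma, and $|Z_n|\to\infty$ almost surely in case (ii).

\section{The test statistic for power series families}
\label{sec:families}

\citet{dinoia23} evaluate \eqref{eq:sigma} separately for the shifted Borel, Geometric and Bell families. One computation suffices, since all three, like the Poisson family, have mass function
$$
p_t(j)=\frac{c_jt^j}{A(t)},\qquad j\in\mathbb N_0,
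$$
where $c_j>0$ and $t>0$ lies below the radius of convergence of $A(t)=\sum_jc_jt^j$. For the shifted Borel law with parameter $\lambda\in\,]0,1[$, take $t=\lambda e^{-\lambda}$. In each of these families set $\psi_0(0)=1$.

Termwise differentiation gives the standard identities $t\,dp_t(0)/dt=-\mu p_t(0)$ and $t\,d\mu/dt=v(\mu)>0$. Hence $\psi_0$ and $v$ are smooth at $\mu$, with $\psi_0'(\mu)=-\mu\psi_0(\mu)/v(\mu)$, and \eqref{eq:sigma} becomes
$$
\sigma^2(\mu)=\psi_0(\mu)(1-\psi_0(\mu))-\frac{\mu^2\psi_0(\mu)^2}{v(\mu)}.
$$
This is positive because $\psi_0'(\mu)X-I_{\{X=0\}}$ takes different values on $\{X=1\}$ and $\{X=2\}$. In the Poisson case it is the variance appearing in the score test of \citet{broek}.

\section{Contiguous alternatives}
\label{sec:contig}

The inequality in \eqref{eq:key} depends on the data only through the mean squared error of the sample mean, so it remains available when their law varies with $n$. Let $X$ satisfy $H_0$. For each $n$, let $(X_l,X'_{l,n})$, $l=1,\ldots,n$, be independent copies of a pair $(X,X^{(n)})$ of count r.v.s. Denote by $\widetilde\mu_n$, $\widetilde T_0$ and $\widetilde S_n$ the quantities $\widehat\mu_n$, $\widehat T_0$ and $S_n$ computed from $X'_{1,n},\ldots,X'_{n,n}$, with the same tangent $L$.

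\begin{proposition}
\label{prop:contig}
Let $\psi_0$ be differentiable at $\mu$, with $a=\psi_0'(\mu)$. Suppose that, for some real $b$ and $c$,
$$
\E[(X^{(n)}-X)^2]\to0,\qquad \sqrt n\big(\E[X^{(n)}]-\mu\big)\to b,\qquad
\sqrt n\big(P(X^{(n)}=0)-\psi_0(\mu)\big)\to c.
$$
Then $\widetilde T_0$ converges in distribution to $\mathcal N(ab-c,\sigma^2)$.
\end{proposition}

\begin{proof}
Since
$$
n\E[(\widetilde\mu_n-\mu)^2]=\Var[X^{(n)}]+n\big(\E[X^{(n)}]-\mu\big)^2\to\Var[X]+b^2,
$$
the inequality in \eqref{eq:key}, with $\varepsilon$ arbitrarily small, shows that $\widetilde T_0-\widetilde S_n\to0$ in probability. Moreover, $\E[\widetilde S_n-S_n]\to ab-c$. As $|I_{\{x=0\}}-I_{\{y=0\}}|\le|x-y|$ for integers $x$ and $y$,
$$
\Var[\widetilde S_n-S_n]\le(|a|+1)^2\,\E[(X^{(n)}-X)^2]\to0.
$$
Thus $\widetilde T_0-S_n\to ab-c$ in probability, and the claim follows by comparing distribution functions as in \eqref{eq:cdf}.
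\end{proof}

Since $\widetilde\mu_n\to\mu$ in probability, the statistic can be studentized as in Section \ref{sec:stat}.

\begin{remark}
Let $Y$ be a count r.v.\ with $\E[Y^2]<\infty$. Let $X^{(n)}$ equal $Y$ with probability $\lambda/\sqrt n$ and $X$ otherwise, the choice being independent of $(X,Y)$. Then $\E[(X^{(n)}-X)^2]=\lambda\E[(Y-X)^2]/\sqrt n$, and the limiting mean is
$$
\lambda\big(\psi_0'(\mu)(\E[Y]-\mu)+P(X=0)-P(Y=0)\big).
$$
For $\E[Y]=\mu$ this is the shift in Proposition 5.1 of \citet{dinoia23}.
\end{remark}

\begin{remark}
Let $X^{(n)}$ be, given $X$, Binomial with parameters $X$ and $1-\lambda/\sqrt n$. Then
$$
\E[(X^{(n)}-X)^2]\le\E[X(X-X^{(n)})]=\lambda\E[X^2]/\sqrt n
$$
and $b=-\lambda\mu$, while $P(X^{(n)}=0)=f(\lambda/\sqrt n)$ gives $c=\lambda P(X=1)$. The limiting mean is therefore $-\lambda\big(\mu\psi_0'(\mu)+P(X=1)\big)$. It vanishes for the Geometric family, as it must, since that family is closed under thinning. The factor $\psi_0'(\mu)$ is missing from the corresponding remark in the arXiv version of \citet{dinoia23}.
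\end{remark}

\section{Discussion}
\label{sec:disc}

The earlier proof treats the null and the alternative hypothesis through a common expansion, and so carries differentiability and a second moment into the consistency statement, where neither is needed. Once the two cases are separated, consistency takes one line and holds almost surely. The inclusion of the class $\Delta$ reduces to the fact that a monotone function with equal end values is constant, with no need to compute an $L^1$ distance.

Under the null hypothesis there was less to remove, since the original argument is brief once the Delta Method is granted. The present argument is still a linearization, but it is complete without that theorem: the passage from $S_n$ to $\widehat T_0$ consists of \eqref{eq:key} and \eqref{eq:cdf} alone.

\begin{thebibliography}{99}

\bibitem[Cram\'er(1946)]{cramer}
Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University Press.

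\bibitem[Di Noia et al.(2023)]{dinoia23}
Di Noia, A., Barabesi, L., Marcheselli, M., Pisani, C. and Pratelli, L. (2023). Goodness-of-fit test for count distributions with finite second moment. \emph{Journal of Nonparametric Statistics}, 35, 19--37. arXiv:2112.11861, whose numbering is followed here.

\bibitem[Di Noia et al.(2024)]{dinoia24}
Di Noia, A., Marcheselli, M., Pisani, C. and Pratelli, L. (2024). A family of consistent normally distributed tests for Poissonity. \emph{AStA Advances in Statistical Analysis}, 108, 209--223. arXiv:2112.12201.

\bibitem[Doob(1935)]{doob}
Doob, J. L. (1935). The limiting distributions of certain statistics. \emph{Annals of Mathematical Statistics}, 6, 160--169.

\bibitem[Dudley(2003)]{dudley}
Dudley, R. M. (2003). \emph{Mathematical Statistics}. Lecture notes for course 18.466, MIT OpenCourseWare.

\bibitem[El-Shaarawi(1985)]{elshaarawi}
El-Shaarawi, A. H. (1985). Some goodness-of-fit methods for the Poisson plus added zeros distribution. \emph{Applied and Environmental Microbiology}, 49, 1304--1306.

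\bibitem[Meintanis and Nikitin(2008)]{meintanis}
Meintanis, S. and Nikitin, Y. Y. (2008). A class of count models and a new consistent test for the Poisson distribution. \emph{Journal of Statistical Planning and Inference}, 138, 3722--3732.

\bibitem[Rao and Chakravarti(1956)]{rao}
Rao, C. R. and Chakravarti, I. M. (1956). Some small sample tests of significance for a Poisson distribution. \emph{Biometrics}, 12, 264--282.

\bibitem[van den Broek(1995)]{broek}
van den Broek, J. (1995). A score test for zero inflation in a Poisson distribution. \emph{Biometrics}, 51, 738--743.

\bibitem[van der Vaart(1998)]{vaart}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
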